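# Longer Windows Can Hurt in Online Nonconvex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The bilevel local regret of Bohne, Rosenberg, Kazantsev and Polak averages the last $w$ hypergradients and tests that average at the current decision. Without constraints or regularization, averaging can only lower the regret. We ask whether it can raise the regret when they are present, and show that it does for every learner. With $T$ rounds, function variation at most $V\ge1$ and $B$ extra hypergradient evaluations per round, the minimax regret is

$$\Theta\left(\min\left\{wV,\ \frac Vw+\frac{T}{(B+1)w^2},\ \frac{T}{w^2}\right\}\right).$$

It grows linearly in the window before it decays. The lower bound holds for randomized learners and adaptive Bregman divergences of bounded condition number. It rests on a fixed smooth objective on which hypergradients leaving the window keep any low-regret learner moving. The upper bound improves the known rate $O(T/w+V_T+H_{2,T})$ to $O(T/w^2)$, with one hypergradient per round and no restriction on nonstationarity.

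## 1 Introduction

In online bilevel optimization (OBO), a learner chooses $\lambda_t\in\mathcal X$ and then receives information about the problem

$$\min_{\lambda\in\mathcal X}\ F_t(\lambda)+h(\lambda),\qquad F_t(\lambda):=f_t\big(\lambda,\widehat\beta_t(\lambda)\big),\qquad \widehat\beta_t(\lambda):=\arg\min_\beta g_t(\lambda,\beta).$$

Here $F_t$ is smooth and nonconvex, $h$ is convex, and $g_t$ is strongly convex in $\beta$. Bohne et al. [3] measure performance by a generalized projection, taken at $\lambda_t$, of the average of the stored hypergradients $\nabla F_{t-i}(\lambda_{t-i})$, $0\le i<w$. For their algorithm OBBO they state the bound $O(T/w+V_T+\kappa_g^2H_{2,T})$, where $V_T$ and $H_{2,T}$ measure outer and inner variation.

The window is meant to make the task easier, and this bound decreases with $w$. In the unconstrained Euclidean case with $h=0$, Jensen's inequality shows that the regret of any sequence is at most its regret for $w=1$. With a constraint or a regularizer, however, old gradients must be balanced by a normal vector or a subgradient at the new point. This leads to our question: *can the window itself be a source of regret that no algorithm avoids?*

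We answer it with three results. (i) We construct an objective that stops changing after $5w/4$ rounds, on which every sequence with regret below a constant multiple of $w$ is far from stationary in a constant fraction of all rounds. (ii) We use this forced motion to prove that over long horizons the minimax regret is $w$ times its value for $w=1$. (iii) We give two algorithms that together match the lower bound for all $T,w,V,B$, with no logarithmic gap. For $B=0$ the rate is $\min\{wV,T/w^2\}$. When $V\le T$, the hardest window is therefore $w\asymp(T/V)^{1/3}$, with regret of order $T^{1/3}V^{2/3}$.

## 2 Related Work

Local regret was introduced by Hazan, Singh and Zhang [13], who evaluate all losses in the window at the current point and obtain the optimal rate $T/w^2$. It was extended to composite problems in [12]. Aydore, Zhu and Foster [1] instead evaluate each loss at its own iterate. The variation budget $V_T$ comes from [2]. Hallak [11] shows, with alternating linear losses, that small windowed regret can coexist with linear dynamic regret. In our Theorem 5.3 the variation is bounded, and small windowed regret *forces* linear unwindowed regret.

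In offline optimization, we use the hypergradient estimates of [9, 14] and the generalized projection of [8]. One component of our hard instance is a version of the zero-chain functions of Carmon, Duchi, Hinder and Sidford [5]. The other is a travelling pulse. Its design is inspired by pulse propagation in feed-forward and inhibitory neural networks [7, 18], although we use no result from that literature.

OBO was initiated in [19], and SOBOW [16] brought stored hypergradients to it. The regret studied here is from [3], which leaves lower bounds open. Later work removes the window [17] or returns to evaluation at the current point [4]. The closest rates are those of Jia, Wang and Chen [15]. They prove $\Theta(1+V_T)$ for $w=1$. They also obtain $O(T/w^2)$, with a matching lower bound, for a different regret in which window-averaged inner and outer objectives are evaluated at the current point. That algorithm uses $O(w^2)$ gradients per round. We know of no earlier lower bound for local regret that increases with the window.

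## 3 Preliminaries

### 3.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$. Assumptions A–C follow [3].

**Assumption A.** The set $\mathcal X\subset\mathbb R^{d_1}$ is compact and convex, and $h$ is convex and continuous on it.

**Assumption B.** The maps $f_t,\nabla f_t,\nabla g_t,\nabla^2_{\lambda\beta}g_t,\nabla^2_{\beta\beta}g_t$ are Lipschitz, uniformly in $t$. Each $g_t$ is $\mu_g$-strongly convex in $\beta$, with condition number $\kappa_g$, and $\|F_t\|_\infty\le Q$.

It follows that $\|\nabla F_t\|\le G$ and that $\nabla F_t$ is $L$-Lipschitz, for constants $G$ and $L$ [9]. We call an instance *normalized* if one can take $L=G=Q=1$.

**Assumption C.** Each distance generating function $\phi_t$ is continuously differentiable and $\rho$-strongly convex, and $0<\alpha\le\rho/L$.

Lower bounds need one more condition, since otherwise rescaling $\phi_t$ makes the regret arbitrarily small.

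**Assumption D.** Each $\nabla\phi_t$ is $\ell_\phi$-Lipschitz.

The $\phi_t$ may be fixed in advance or chosen adaptively by the learner.

### 3.2 Bregman Proximal Gradient

Let $\mathcal D_{\phi_t}$ be the Bregman divergence of $\phi_t$. The generalized projection is

$$\mathcal G_t(\lambda,q):=\frac{\lambda-\lambda^+}{\alpha},\qquad \lambda^+:=\arg\min_{u\in\mathcal X}\Big\{\langle q,u\rangle+h(u)+\tfrac1\alpha\mathcal D_{\phi_t}(u,\lambda)\Big\}.$$

We write $r(\lambda,q)$ for the special case $\phi_t=\frac12\|\cdot\|^2$, $\alpha=1$.

### 3.3 Bilevel Local Regret

With $F_t=0$ for $t\le0$, the regret of [3] is

$$BLR_w(T):=\sum_{t=1}^T\|\mathcal G_t(\lambda_t,q_t)\|^2,\qquad q_t:=\frac1w\sum_{i=0}^{w-1}\nabla F_{t-i}(\lambda_{t-i}).$$

Put $v_t:=\|F_t-F_{t-1}\|_\infty$. The variation measures are

$$V_T:=\sum_{t=2}^Tv_t,\qquad H_{2,T}:=\sum_{t=2}^T\sup_{\lambda\in\mathcal X}\|\widehat\beta_t(\lambda)-\widehat\beta_{t-1}(\lambda)\|^2.$$

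A *probe* of round $s$ at $\lambda\in\mathcal X$ reveals the values and all derivatives of $f_s$ and $g_s$ at $(\lambda,\beta)$ for every $\beta$. In particular it reveals $\nabla F_s(\lambda)$. In round $t$, a *$B$-probe learner* plays $\lambda_t$, probes round $t$ at $\lambda_t$, and then makes up to $B$ further adaptive probes of rounds $s\le t$. It may randomize, and it knows $\mathcal X$, $h$ and all parameters. OBBO and SOBOW have $B=0$.

The minimax regret is

$$\mathfrak R(T,w,V,B):=\sup_{d_1,\mathcal X,h}\ \inf_{\text{learner}}\ \sup_{(f_t,g_t)}\ \mathbb E\,BLR_w(T),$$

where the last supremum is over normalized sequences with $V_T\le V$, fixed before play. We leave the dimension and diameter unrestricted, as neither appears in the bound of [3].

## 4 Online Bilevel Optimizers

Both algorithms use estimates $\widetilde\nabla F_t$ with error at most $\varepsilon$. Probes allow $\varepsilon=0$, and a small positive $\varepsilon$ is cheap to achieve with an inner loop. Indeed, $K$ steps of iterative differentiation started at $\beta$ have error $O\big((1+\|\beta-\widehat\beta_t(\lambda)\|)e^{-\Omega(K/\kappa_g)}\big)$ [14, Lemma 6], and $\|\beta-\widehat\beta_t(\lambda)\|\le\|\nabla_\beta g_t(\lambda,\beta)\|/\mu_g$ can be checked. As in [15], inner drift then affects only the number of inner steps.

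### 4.1 Slow Proximal Algorithm (SPBO)

The first algorithm does no averaging. It moves slowly enough that the stored hypergradients stay relevant. The step $1/(Lw)$ has the inverse dependence on delay familiar from incremental aggregated gradient methods [10].

> **Algorithm 1 (SPBO).** Choose $\lambda_1\in\arg\min_{\mathcal X}h$. After round $t$, set
> $$\lambda_{t+1}=\arg\min_{u\in\mathcal X}\Big\{\langle\widetilde\nabla F_t(\lambda_t),u\rangle+h(u)+\tfrac{Lw}2\|u-\lambda_t\|^2\Big\}.$$

### 4.2 Window Leader Algorithm (WLBO)

The second algorithm uses the fact that $w-1$ of the $w$ terms of $q_t$ are known before $\lambda_t$ is chosen. It follows the leader on these linearized losses, like dual averaging [20] without a proximal term. Extra probes treat $F_{t-1}$ as a guess for $F_t$, as in [6], within a descent loop like that of [13].

> **Algorithm 2 (WLBO).** Before round $t$:
> 1. Set $\Psi_t(u)=\sum_{i=1}^{w-1}\langle\widetilde\nabla F_{t-i}(\lambda_{t-i}),u\rangle+wh(u)$ and choose $u_0\in\arg\min_{\mathcal X}\Psi_t$.
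> 2. For $k=1,\dots,B$, set $u_k=\arg\min_{u\in\mathcal X}\{\langle\widetilde\nabla F_{t-1}(u_{k-1}),u\rangle+\Psi_t(u)+\frac L2\|u-u_{k-1}\|^2\}$.
> 3. If $B=0$, play $u_0$. Otherwise play the $u_k$ with the smallest $\|u_k-u_{k-1}\|$.

Neither algorithm depends on $\phi_t$, $\alpha$ or $V_T$.

## 5 Bilevel Local Regret Minimization

All proofs are in Appendix B.

### 5.1 SPBO and WLBO Regret

**Theorem 5.1.** *Suppose Assumptions A–C. For every $1\le w'\le w$, SPBO satisfies*
$$BLR_{w'}(T)\le\frac{256}{\alpha\rho}\Big(w(Q+V_T)+\frac{T\varepsilon^2}{L}\Big).$$

**Theorem 5.2.** *Suppose Assumptions A–C. Let $\gamma_0=G^2/L$ and $\gamma_B=Q/B$ for $B\ge1$. Then WLBO satisfies*
$$BLR_w(T)\le\frac{128}{\alpha\rho}\Big(\min\Big\{\frac{Q+V_T}{w},\frac{G^2T}{Lw^2}\Big\}+\frac{\gamma_BT}{w^2}+\frac{T\varepsilon^2}{L}\Big).$$

Taking $B=0$ and $\varepsilon=G/w$ gives $O(T/w^2)$ for arbitrary $V_T$ and $H_{2,T}$.

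### 5.2 Lower Bounds

The hard instance has coordinates $y_1,y_2,\dots\ge0$, held at zero by an elastic-net penalty. While $y_j$ is large, the gradient is $-1$ in coordinate $j+1$ and $+5$ in coordinate $j+2$. Each coordinate therefore receives a block of positive gradients followed by a block of negative ones.

When the positive block leaves the window, the average turns negative, and a low-regret learner must raise that coordinate. Doing so deposits the same two blocks further down the line. When the negative block leaves, the learner must lower the coordinate again. The objective is nearly zero along this whole path, so the motion uses up no function value and needs no further variation.

Below, $w_0$ and $S_0$ are absolute constants, and $c_*>0$ depends only on $\alpha$ and $\ell_\phi$. All instances are normalized and have $\kappa_g=1$ and $H_{2,T}=0$.

**Theorem 5.3.** *Suppose Assumptions C and D. Let $w\ge w_0$ and $T\ge4w$. There is an instance with diameter at most $S_0$, with $V_T\le1$, and with the same $F_t$ for all $t>5w/4$, on which every sequence $\lambda_1,\dots,\lambda_T\in\mathcal X$ satisfies*
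$$BLR_w(T)\ge c_*w\qquad\text{or}\qquad BLR_1(T)\ge c_*T.$$

This holds even for a learner who knows the instance in advance. The threshold has the right order, since SPBO makes both regrets $O(w)$.

To obtain a lower bound on $BLR_w$ alone, we place a new hidden optimization problem at each position along the forced path.

**Theorem 5.4.** *Suppose Assumptions C and D. Let $w\ge w_0$, $T\ge4w$, $V\ge1$, $B\ge0$ and $S\ge S_0$. There are a pair $(\mathcal X,h)$ of diameter at most $S$ and a distribution over sequences with $V_T\le V$ such that every $B$-probe learner has, with probability at least $1/2$,*
$$BLR_w(T)\ge c_*\min\Big\{wV,\ \frac{T}{(B+1)w^2}\min\{1,S/w\}^2\Big\}.$$
*If $T\ge5w$, the bound $c_*\min\{wV,\,T/((B+1)w^4)\}$ also holds with $h=0$ on a domain of absolutely bounded diameter.*

Thus constraints alone force regret of order $wV$ over long horizons.

### 5.3 Minimax Regret

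**Theorem 5.5.** *Suppose Assumptions A–D. For all integers $T,w\ge1$, $B\ge0$ and all $V\ge1$,*
$$\mathfrak R(T,w,V,B)\asymp\min\Big\{wV,\ \frac Vw+\frac{T}{(B+1)w^2},\ \frac{T}{w^2}\Big\},$$
*with constants depending only on $\alpha,\rho,\ell_\phi$.*

For $w=1$ this is $\min\{V,T\}$, in agreement with [15]. For a general window, the limits in $T$ and $B$ do not commute. Letting $B\to\infty$ first gives a long-run regret of order $V/w$, while letting $T\to\infty$ first gives $wV$.

## 6 Conclusions

For constrained or regularized problems, the window has a cost. At any fixed probe budget it multiplies the long-run minimax regret by $w$, and pushing the regret below order $w$ can be incompatible with converging on a fixed objective.

Our hard instances have dimension polynomial in $T$, $w$ and $B$, and Theorem 5.5 uses domains whose diameter grows with the parameters. At constant diameter we obtain the tight rate $wV$ for $T\ge5(B+1)w^5V$ and $w\ge w_0$. Shorter horizons at constant diameter remain open, as do fixed dimension and noisy hypergradients.

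## A Notation and Preliminaries

The first lemma turns an approximate optimality condition into a bound on the generalized projection.

**Lemma A.1.** *If $\langle q,\lambda-u\rangle+h(\lambda)-h(u)\le e+2L\|\lambda-u\|^2$ for all $u\in\mathcal X$, then $\|\mathcal G_t(\lambda,q)\|^2\le8e/(\alpha\rho)$.*

*Proof.* Write $\mathcal G=\mathcal G_t(\lambda,q)$. Optimality of $\lambda^+$ and strong convexity of $\phi_t$ give $\langle q,\lambda-\lambda^+\rangle+h(\lambda)-h(\lambda^+)\ge\alpha\rho\|\mathcal G\|^2$ [8, Lemma 1]. Take $u=\lambda+(\lambda^+-\lambda)/4$. By convexity of $h$,
$$\tfrac14\alpha\rho\|\mathcal G\|^2\le e+\tfrac18L\alpha^2\|\mathcal G\|^2\le e+\tfrac18\alpha\rho\|\mathcal G\|^2.\qquad\square$$

The next lemma records two standard properties of an inexact proximal step.

**Lemma A.2.** *Let $\nabla F$ be $L$-Lipschitz, $\Psi$ convex and continuous, $\Lambda\ge L$ and $\|p-\nabla F(x)\|\le\varepsilon$. Let $x^+$ minimize $\langle p,u\rangle+\Psi(u)+\frac\Lambda2\|u-x\|^2$ over $\mathcal X$, and put $d=\|x^+-x\|$. Then:*

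*(a) $(F+\Psi)(x^+)\le(F+\Psi)(x)-\frac\Lambda4d^2+\varepsilon^2/\Lambda$.*

*(b) $\langle\nabla F(x^+),x^+-u\rangle+\Psi(x^+)-\Psi(u)\le(2\Lambda d+\varepsilon)\|x^+-u\|$ for all $u\in\mathcal X$.*

*Proof.* Optimality gives $\langle p,x^+-u\rangle+\Psi(x^+)-\Psi(u)\le\Lambda\langle x-x^+,x^+-u\rangle$. Part (b) follows from $\|p-\nabla F(x^+)\|\le\varepsilon+Ld$. For (a), take $u=x$. Smoothness bounds the increase of $F+\Psi$ by $-\Lambda d^2+\frac L2d^2+\varepsilon d$, and $\varepsilon d\le\frac\Lambda4d^2+\varepsilon^2/\Lambda$. $\square$

Since $F_s-F_t$ has a $2L$-Lipschitz gradient, we also have, for $x,u\in\mathcal X$,
$$\langle\nabla F_s(x)-\nabla F_t(x),x-u\rangle\le2\|F_s-F_t\|_\infty+L\|x-u\|^2.\tag{1}$$

The last lemma reduces all lower bounds to the Euclidean residual $r$.

**Lemma A.3.** *(a) If $\lambda'$ minimizes $\langle q',\cdot\rangle+h$ over $\mathcal X$, then $\|r(\lambda,q)\|\le2\|\lambda-\lambda'\|+\|q-q'\|$.*

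*(b) Under Assumption D, let $C>0$ and let $\mathcal G$ be the generalized projection at $\lambda$ computed with $q/C$ and $h/C$. Then $\|r(\lambda,q)\|\le(2\alpha+C\ell_\phi)\|\mathcal G\|$.*

*Proof.* Part (a) holds because $r(\lambda',q')=0$ and the Euclidean proximal map is nonexpansive. For (b), apply (a) with $\lambda'=\lambda^+$ and $q'=q+\frac C\alpha(\nabla\phi_t(\lambda^+)-\nabla\phi_t(\lambda))$. $\square$

## B Proof of Main Results

### B.1 Upper Bounds

*Proof of Theorem 5.1.* Put $\lambda_t=\lambda_1$ for $t\le0$ and $d_t=\|\lambda_{t+1}-\lambda_t\|$. Sum Lemma A.2(a) with $\Lambda=Lw$. Since $\lambda_1$ minimizes $h$,
$$Lw\sum_{t<T}d_t^2\le4(2Q+V_T)+\frac{4T\varepsilon^2}{Lw}.\tag{2}$$
Define
$$\bar v_t=\sum_{i=0}^{w-1}v_{t-i},\qquad \omega_t=2Lwd_{t-1}+L\sum_{i=1}^wd_{t-i}+\varepsilon.$$

Fix $t-w<s\le t$ and $u\in\mathcal X$, and put $\Delta=\|\lambda_t-u\|$. Replace $\nabla F_s(\lambda_s)$ by $\nabla F_s(\lambda_t)$ using smoothness, and then by $\nabla F_{t-1}(\lambda_t)$ using (1). Lemma A.2(b), or the choice of $\lambda_1$ when $t=1$, gives
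$$\langle\nabla F_s(\lambda_s),\lambda_t-u\rangle+h(\lambda_t)-h(u)\le2\bar v_t+\omega_t\Delta+L\Delta^2\le e_t+2L\Delta^2,$$
where $e_t=2\bar v_t+\omega_t^2/(4L)$. Averaging over the last $w'$ values of $s$ and applying Lemma A.1 yields $BLR_{w'}(T)\le\frac8{\alpha\rho}\sum_te_t$.

We have $\sum_t\bar v_t\le w(Q+V_T)$. By Cauchy–Schwarz and (2),
$$\sum_t\omega_t^2\le15L^2w^2\sum_{t<T}d_t^2+3T\varepsilon^2\le60Lw(2Q+V_T)+63T\varepsilon^2.$$
Hence $\sum_te_t\le32\big(w(Q+V_T)+T\varepsilon^2/L\big)$. $\square$

*Proof of Theorem 5.2.* With $\Delta=\|\lambda_t-u\|$, we first show that for all $u\in\mathcal X$,
$$\langle\nabla F_{t-1}(\lambda_t),\lambda_t-u\rangle+\Psi_t(\lambda_t)-\Psi_t(u)\le\big(\sqrt{32L\gamma_B}+5\varepsilon\big)\Delta.\tag{3}$$
For $B=0$ the left side is at most $G\Delta$. For $B\ge1$, the function $F_{t-1}+\Psi_t$ can fall by at most $2Q$ from $u_0$, because $u_0$ minimizes $\Psi_t$. By Lemma A.2(a) with $\Lambda=L$, the shortest step $d$ satisfies $L^2d^2\le8LQ/B+4\varepsilon^2$. Lemma A.2(b) then gives (3).

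Now replace $\nabla F_{t-1}(\lambda_t)$ by $\nabla F_t(\lambda_t)$, using either (1) or the bound $2G$. Replace the stored estimates by exact hypergradients and divide by $w$:
$$\langle q_t,\lambda_t-u\rangle+h(\lambda_t)-h(u)\le\Big(\frac{\sqrt{32L\gamma_B}}{w}+5\varepsilon\Big)\Delta+\frac{\min\{2v_t+L\Delta^2,\,2G\Delta\}}{w}.$$
By Young's inequality, Lemma A.1 applies with
$$e=\frac{16\gamma_B}{w^2}+\frac{13\varepsilon^2}{L}+\min\Big\{\frac{2v_t}{w},\frac{G^2}{Lw^2}\Big\}.$$
Summing over $t$ completes the proof. $\square$

### B.2 The Hard Instance

We take $g_t(\lambda,\beta)=\beta^2/2$ and $f_t(\lambda,\beta)=F_t(\lambda)$, so only $F_t$ has to be specified. We normalize it at the end.

Fix nondecreasing $C^\infty$ functions $\chi$ and $\sigma$ such that

- $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$;
- $\sigma(x)=x$ for $x\le1$, and $\sigma$ is constant on $[2,\infty)$.

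The bump $\psi(x)=\chi(x+1)\chi(2-x)$ equals $1$ on $[0,1]$ and vanishes outside $(-\frac12,\frac32)$. The parameters are a small constant $\theta\le\frac14$, a scale $R\in[1/\theta,w]$, and integers $n,M\ge1$ and $N\ge4w$. Put
$$b=R/w,\qquad a=\theta b/\sqrt n.$$

**One epoch.** An epoch has rounds $t=1,\dots,N$ and nonnegative coordinates $y_1,\dots,y_N$. Set $y_{N+1}=y_{N+2}=0$. A *cell* is a pair of integers $c=(j,k)$ with $1\le j\le N$ and $0\le k\le C_0w$, where $C_0$ is the constant of Lemma B.1.

Each cell has nonnegative coordinates $z_{c,i,l}$ for $i\le n$ and $l\le M$, and secret indices $\pi_{c,1},\dots,\pi_{c,n}\in\{1,\dots,M\}$. With $\zeta_{c,0}=1$ and $\zeta_{c,i}=z_{c,i,\pi_{c,i}}/a$, its hidden problem is the chain
$$\Gamma_c(z)=-2a^2\sum_{i=1}^n\chi(\zeta_{c,i-1})\,\sigma(\zeta_{c,i}).$$

Two starting signals are given by $x_{-1}(t)=\mathbf 1\{0<t\le w/2\}$ and $x_0(t)=\mathbf 1\{3w/4<t\le5w/4\}$. Define
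$$U_j=5\sigma(y_{j+2})-\sigma(y_{j+1})+\sum_k\psi(y_j/b-k)\,\Gamma_{(j,k)}(z),$$
$$m(y)=\sum_{j=1}^N\chi(2y_j),\qquad Z(y)=\chi\big(\tfrac52-m(y)\big),$$
$$F_t(y,z)=Z(y)\sum_{j=1}^N\chi(y_j)U_j+5x_{-1}(t)\sigma(y_1)+x_0(t)\big(5\sigma(y_2)-\sigma(y_1)\big).$$
This function changes three times within the epoch and is fixed for $t>5w/4$.

For $j\ge1$ write $x_j=\chi(y_j)$. A point is *clean* in round $t$ if at most one of $x_{-1}(t),x_0(t),y_1,\dots,y_N$ exceeds $\theta$. It *touches* the cell $(j,k)$ if $m(y)<2$, $y_j>\frac12$ and $y_j/b-k\in(-\frac12,\frac32)$.

**Lemma B.1.** *There is a constant $C_0\ge1$, depending only on $\chi$ and $\sigma$, such that the following hold on the nonnegative orthant.*

*(a) A point touches at most two cells. The chains of the other cells contribute nothing to the value or derivatives of $F_t$ there.*

*(b) $|F_t|$, $\|\nabla F_t\|$ and $\|\nabla^2F_t\|$ are at most $C_0$. Moreover $\|\nabla_zF_t\|\le C_0b$, and every entry of $\nabla_zF_t$ is nonpositive.*

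*(c) At a clean point, $Z=1$ and $|\partial_{y_j}F_t-(5x_{j-2}-x_{j-1})|\le C_0\theta$ for all $1\le j\le N$.*

*Proof.* (a) Where $m\ge2$, the function $Z$ and all its derivatives vanish. Where $m<2$, at most one $y_j$ is at least $\frac12$. For that $j$, at most two values of $k$ put $y_j/b-k$ in $(-\frac12,\frac32)$.

(b) We have $|\Gamma_c|=O(a^2n)=O(\theta^2b^2)$ and $\|\nabla\Gamma_c\|=O(a\sqrt n)=O(\theta b)$. The Hessian of $\Gamma_c$ is tridiagonal in the secret coordinates, with bounded entries. Each $y_j$-derivative of the bump costs a factor $1/b$. Hence $U_j$ and its first two derivatives are $O(1)$, with $\|\nabla_zU_j\|=O(\theta b)$ and $|\partial_{y_j}U_j|=O(\theta^2b)$.

Since $\chi\ge0$, we have $(\chi')^2\le2\chi\sup|\chi''|$, so $\|\nabla m\|^2=O(m)$. The Hessian of $m$ is diagonal and bounded. Thus the first two derivatives of $Z$ are $O(1)$, and the bounds follow from the argument for (a). The sign claim holds because $Z,\chi,\psi,\sigma,\chi',\sigma'$ are all nonnegative here.

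(c) At a clean point $m\le1$, so $Z=1$ nearby and
$$\partial_{y_j}F_t=(5x_{j-2}-x_{j-1})\sigma'(y_j)+\chi'(y_j)U_j+\chi(y_j)\partial_{y_j}U_j.$$
If $y_j\le\theta$, this equals $5x_{j-2}-x_{j-1}$. Otherwise $x_{j-2}=x_{j-1}=0$ and $y_{j+1},y_{j+2}\le\theta$, so the expression is $O(\theta)$. $\square$

We now fix
$$\eta=\tfrac1{1400},\qquad\delta=7\eta=0.005,\qquad\theta=\frac{\eta}{22C_0},\qquad w_0=\frac1\theta,\qquad S_0=\frac{2C_0}\theta.$$

**Domain and regularizer.** The instance runs $E$ epochs in succession, each on its own copy of the coordinates. Any leftover rounds repeat the last objective. Let $\lambda=(y,z)$ collect all the copies, and put
$$\mathcal X=\{(y,z)\ge0:\ \|y\|\le C_0R,\ \|z\|\le C_0R\},\qquad h=\frac{\|y\|_1}4+\frac{\|y\|^2}{2R}+\frac{\|z\|^2}{2w}.$$
The diameter is at most $2C_0R$.

Suppose $\|q_y\|\le C_0$ and $\|q_z\|\le C_0b$, as holds for $q_t$ and for each single gradient. The Euclidean proximal point over the whole orthant is
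$$y^+=\tfrac R{R+1}\big(y-q_y-\tfrac14\big)_+,\qquad z^+=\tfrac w{w+1}(z-q_z)_+.$$
It lies in $\mathcal X$, so it is also the proximal point over $\mathcal X$. Hence, coordinate by coordinate,
$$r_y=\min\Big\{y,\frac{y+R(q_y+\frac14)}{R+1}\Big\},\qquad r_z=\min\Big\{z,\frac{z+wq_z}{w+1}\Big\}.\tag{4}$$

The objective changes at most $4E$ times, each time by at most $2C_0$. Dividing $F_t$ and $h$ by $8C_0$ therefore gives a normalized instance with $V_T\le E$. By Lemma A.3(b), it suffices to prove lower bounds for the residuals $r_t:=r(\lambda_t,q_t)$ of the unscaled instance.

### B.3 Forced Motion

We first show that the shape of a pulse is restored at every step, so that errors do not accumulate. Time is measured in windows. Let
$$I(\tau)=[\tau-0.4,\ \tau-\delta],\qquad J(\tau)=[\tau-0.72,\ \tau+\delta].$$
A *pulse at $\tau$* is a measurable function $\mathbb R\to[0,1]$ that equals $1$ on $I(\tau)$ and $0$ outside $J(\tau)$.

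**Lemma B.2.** *Let $X_{-1}$ and $X_0$ be pulses at $\tau_{-1}=\frac12$ and $\tau_0=\frac54$. Let $X_1,\dots,X_N:\mathbb R\to[0,1]$ be measurable, and put*
$$D_j(s)=\int_{s-1}^s(X_{j-1}-5X_{j-2})-\tfrac14.$$
*Suppose that, outside a set of measure at most $\eta$, we have $X_j=0$ wherever $D_j\le-\eta$ and $X_j=1$ wherever $D_j\ge\eta$. Then there are $\tau_1,\dots,\tau_N$ with $|\tau_j-\tau_{j-1}-\frac34|\le\delta$ such that:*

*(a) $D_j\le-\eta$ outside $J(\tau_j)$, and $D_j\ge\eta$ on $I(\tau_j)$.*

*(b) $|D_j(s)-(\tau_j-s)|\le6\eta$ for $s\in[\tau_j-0.14,\tau_j]$.*

*In particular, the intervals $J(\tau_j)$, $j\ge-1$, are pairwise disjoint.*

*Proof.* We use induction on $j$. By the hypothesis and (a) for earlier indices, $X_{j-1}$ and $X_{j-2}$ agree outside a set of measure $\eta$ with pulses at $\tau_{j-1}$ and $\tau_{j-2}$. Let $A(s)$ and $A'(s)$ be the integrals of these two pulses over $[s-1,s]$. Put $\widetilde D=A-5A'-\frac14$, so that $|\widetilde D-D_j|\le6\eta$. Shift time so that $\tau_{j-1}=0$ and $\tau_{j-2}\in[-0.755,-0.745]$.

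- For $s\le-0.72$ we have $A=0$, so $\widetilde D\le-\frac14$.
- For $-0.72\le s\le0.04$, the window contains $[-0.96,-0.76]\subset I(\tau_{j-2})$. Thus $5A'\ge1\ge A$, and again $\widetilde D\le-\frac14$.
- For $s\ge0.3$ we have $A'=0$, and $A$ is nonincreasing.
- For $0.6\le s\le0.9$, the left end of the window lies in $I(0)$. There $A$ has slope exactly $-1$ and $|A(s)-(1-s)|\le\delta$.

By the last item, $\widetilde D(s)=\tau_j-s$ on $[0.6,0.9]$ for some $\tau_j$ with $|\tau_j-\frac34|\le\delta$. This gives (b).

By the third item, $\widetilde D\ge\delta$ on $[0.3,\tau_j-\delta]\supset I(\tau_j)$, and $\widetilde D\le-\delta$ for $s\ge\tau_j+\delta$. The first two items cover $s\le\tau_j-0.72$. Since $\delta-6\eta=\eta$, part (a) follows.

Finally, each $J(\tau_j)$ has length $0.725$, while consecutive $\tau_j$ are at least $0.745$ apart. $\square$

Call an epoch *calm* if $\sum_t\|r_t\|^2\le\theta^3w$ over its rounds. The next lemma holds for every sequence of decisions and every choice of secrets.

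**Lemma B.3.** *In a calm epoch one can mark at least $\theta N/2$ rounds so that:*

*(a) In each marked round, $\lambda_t$ is clean and some $y_j(t)\ge1$.*

*(b) The cells $(j,\lfloor y_j(t)/b\rfloor)$ of the marked rounds with $\|r_t\|\le1/w$ are all different.*

*Proof.* Number the rounds from the start of the epoch. Call a round *good* if $\|r_t\|\le\theta$. At most $\theta w$ rounds are not good. Put $P_j(t)=-(q_t)_{y_j}-\frac14$. By (4) and $R\theta\ge1$, in a good round
$$P_j(t)\le-3\theta\ \Rightarrow\ y_j(t)\le\theta,\qquad\quad P_j(t)\ge3\theta\ \Rightarrow\ y_j(t)\ge1.\tag{5}$$

*Step 1: every good round is clean.* Let $t^*$ be the first good round that is not clean, or $N$ if there is none. For $j=-1,0$, put $X_j(s)=x_j(\lceil ws\rceil)$. These are pulses at $\frac12$ and $\frac54$, because $1/w\le\delta$.

For $j\ge1$, use the same formula when $s\le t^*/w$, with $x_j(t)=0$ for $t\le0$. For $s>t^*/w$, define $X_j(s)=\mathbf 1\{D_j(s)>0\}$, recursively in $j$.

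Gradients from earlier epochs vanish in this epoch's coordinates. Up to time $t^*$, at most $\theta w+1\le2\theta w$ rounds are not clean. Also, $D_j$ is $6$-Lipschitz. So for $1\le t\le t^*$ and $\lceil ws\rceil=t$, Lemma B.1 gives
$$|P_j(t)-D_j(s)|\le C_0\theta+2\theta(C_0+5)+6\theta\le19C_0\theta\le\eta-3\theta.\tag{6}$$

By (5) and (6), the hypothesis of Lemma B.2 holds outside the rounds that are not good, which have measure at most $\theta\le\eta$. In a good round $t\le t^*$, it follows that $y_j(t)>\theta$ requires $t/w\in J(\tau_j)$. The same holds for $x_{-1}$ and $x_0$. These intervals are disjoint, so the round is clean. Hence no good round fails to be clean, and (6) holds throughout the epoch.

*Step 2: marking.* Fix $1\le j\le N/w-1$. There are at least $N/(2w)$ such indices, and each has $\tau_j\le1.25+0.755j\le N/w$.

Consider the rounds with $\tau_j-t/w\in[0.01,0.14]$. They satisfy $t/w\in I(\tau_j)$, so $y_j(t)\ge1$ in the good ones. By Lemma B.2(b) and (6), $|P_j(t)-(\tau_j-t/w)|\le\delta$ in all of them. Thus $wP_j$ passes from at least $0.13w$ to at most $0.02w$, in steps of size at most $2C_0$.

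Every level between these two values is therefore within $C_0$ of some $wP_j(t)$. Taking levels $7C_0$ apart selects at least $w/(70C_0)\ge2\theta w$ rounds whose values $wP_j(t)$ differ pairwise by at least $5$. Mark the good ones, of which there are at least $\theta w$. Different indices $j$ give disjoint sets of rounds. This proves (a) and the count.

If a marked round has $\|r_t\|\le1/w$, then $y_j\ge1$ forces the minimum in (4) to be its second entry. So $|y_j-RP_j|\le(R+1)/w\le2b$, that is, $|y_j/b-wP_j|\le2$. For a fixed $j$, the values $y_j/b$ in these rounds differ pairwise by at least $1$, which proves (b). $\square$

*Proof of Theorem 5.3.* Take $E=n=M=1$, $N=T$ and $R=1/\theta$. If the epoch is not calm, then $\sum_t\|r_t\|^2>\theta^3w$.

Otherwise, in each marked round we have $y_j\ge1$ and, by Lemma B.1(c), $\partial_{y_j}F_t(\lambda_t)\ge-C_0\theta\ge-\frac18$. Apply (4) with $q=\nabla F_t(\lambda_t)$. It gives $\|r(\lambda_t,\nabla F_t(\lambda_t))\|\ge\frac18$ in at least $\theta T/2$ rounds. Lemma A.3(b) completes the proof. $\square$

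### B.4 Lower Bounds for Learners

Draw all secret indices independently and uniformly. Call a cell $c$ *solved* if some probe that touches it has $\zeta_{c,n}\ge1$. Plays count as probes, and a probe of round $s$ touches only cells of the epoch used by $F_s$.

**Lemma B.4.** *Let $K=(B+1)T$ and $M\ge2K(2C_0R/a)^2$. With probability at least $\frac12$, a $B$-probe learner solves at most $2K/n$ cells.*

*Proof.* Fix the learner's random seed and simulate it as follows. Each cell has a counter $\nu_c$, initially $0$. When a probe touches $c$ and $\nu_c<n$, increase $\nu_c$ by one and reveal $\pi_{c,\nu_c}$. Answer the probe using only the first $\nu_c$ terms of each touched chain. The answers depend only on revealed secrets, so the others remain independent and uniform.

Call a probe *lucky* if $\zeta_{c,i}\ge\frac12$ for some secret that is unrevealed when the probe is made. A point of $\mathcal X$ has at most $(2C_0R/a)^2$ $z$-coordinates of size at least $a/2$. So each of the at most $K$ probes is lucky with probability at most $1/(2K)$.

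Suppose no probe is lucky. If a touched cell has counter $\nu$ before the probe, its terms with $i\ge\nu+2$ vanish near the probe. By Lemma B.1(a), the simulated answers are then the true ones, and the two runs coincide. A solved cell must have counter $n$, and the counters sum to at most $2K$. $\square$

*Proof of Theorem 5.4.* Choose
$$R=\min\Big\{w,\frac S{2C_0}\Big\},\quad E=\min\Big\{\lfloor V\rfloor,\Big\lfloor\frac T{4w}\Big\rfloor\Big\},\quad N=\Big\lfloor\frac TE\Big\rfloor,\quad n=\Big\lceil\frac{32(B+1)}\theta\Big\rceil,$$
and take $M$ as in Lemma B.4. Work on the event that at most $2K/n\le\theta T/16$ cells are solved.

If at least half of the epochs are not calm, then
$$\sum_t\|r_t\|^2\ge\tfrac12\theta^3wE\ge\tfrac1{16}\theta^3\min\{wV,T\},$$
which suffices. Otherwise there are at least $\theta EN/4\ge\theta T/8$ marked rounds. By Lemma B.3(b), at least $\theta T/16$ of them either have $\|r_t\|>1/w$ or lie in an unsolved cell.

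Consider a marked round whose cell $c=(j,\lfloor y_j/b\rfloor)$ is unsolved. The play touches $c$, and the factors $Z$, $\chi$ and $\psi$ multiplying $\Gamma_c$ all equal $1$. Let $i\ge1$ be the first index with $\zeta_{c,i}<1$. The corresponding coordinate of $z$ is less than $a$, and the partial derivative of $F_t$ in it is at most
$$-2a\,\chi(\zeta_{c,i-1})\,\sigma'(\zeta_{c,i})=-2a.$$
All other gradients in the window are nonpositive in this coordinate, by Lemma B.1(b). By (4), this coordinate of $r_t$ is at most $-a/(w+1)$.

So at least $\theta T/16$ rounds have $\|r_t\|\ge a/(2w)$, and
$$\sum_t\|r_t\|^2\ge\frac{\theta^3Tb^2}{64nw^2}=\Omega\Big(\frac{T\min\{1,S/w\}^2}{(B+1)w^2}\Big).$$
This proves the first claim.

For the claim with $h=0$, take $S=S_0$ and horizon $T-w$ above, and move $h$ into the constraint:
$$\mathcal X'=\{(\lambda,\xi):\lambda\in\mathcal X,\ h(\lambda)\le\xi\le3C_0S_0\},\qquad F'_t(\lambda,\xi)=F_t(\lambda)+\xi.$$
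Precede these objectives by $w$ rounds with objective $\xi$. After those rounds the averaged gradient is $(q_t,1)$, and probes reveal the same information as before.

Let $(r',\varrho)$ be the Euclidean residual in the new problem, and let $e$ be its norm. We claim that $\|r_t\|=O(e)$. This is clear if $e>\frac12$, since $\|r_t\|\le S_0$.

If $e\le\frac12$, put $q'=(q_t-r')/(1-\varrho)$. Then $\|q'\|\le3C_0$ and $\|q'-q_t\|\le4C_0e$. The projected point minimizes $\langle q',\lambda\rangle+\xi$ over $\mathcal X'$. Hence $\lambda_t-r'$ minimizes $\langle q',\cdot\rangle+h$ over $\mathcal X\cap\{h\le3C_0S_0\}$. This function is zero at the origin and positive on the rest of $\mathcal X$, where $h>3C_0S_0$. So the minimum is global, and Lemma A.3(a) gives $\|r_t\|\le(2+4C_0)e$.

Dividing $F'_t$ by a large absolute constant and applying Lemma A.3(b) finishes the proof. $\square$

### B.5 The Minimax Rate

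*Proof of Theorem 5.5.* For the upper bound, run whichever of SPBO and WLBO has the smaller guarantee, with $\varepsilon=0$.

For the lower bound, we first adapt the random-sign argument of [13] to a thin box. Let $T_0=\min\{T,\lceil wV/2\rceil\}$, $\mathcal X=[0,1/w]^{T_0}$ and $h=0$. For $t\le T_0$, let $F_t$ be the $t$-th coordinate times an independent uniform sign. Afterwards keep $F_t=F_{T_0}$. The instance is normalized, and $V_T\le2(T_0-1)/w\le V$.

For $t\le T_0$, let $x$ be the $t$-th coordinate of $\lambda_t$. The same coordinate of $r_t$ is $x$ or $x-1/w$, each with conditional probability $\frac12$. So $\mathbb E\|r_t\|^2\ge1/(4w^2)$, and
$$\mathfrak R\gtrsim\min\{V/w,\ T/w^2\}.\tag{7}$$

If $w<w_0$, then $V/w\ge wV/w_0^2$. If $T<4w$, then $V/w\ge T/(4w^2)$. In both cases (7) proves the theorem.

In the remaining case, (7) and Theorem 5.4 with $S=\max\{S_0,w\}$ give
$$\mathfrak R\gtrsim\min\Big\{\frac Vw,\frac T{w^2}\Big\}+\min\Big\{wV,\frac T{(B+1)w^2}\Big\}.$$
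Whichever entries attain the two minima, this sum is at least one of the three terms in the statement. $\square$

## C Bilevel Local Regret Comparison

The table lists results for the regret of Section 3.3, with problem constants suppressed.

| Result | Window | Extra probes | $BLR_w(T)$ |
|---|---|---|---|
| OBBO, as stated in [3] | any | $0$ | $O(T/w+V_T+H_{2,T})$ |
| Jia, Wang and Chen [15] | $w=1$ | $0$ | $\Theta(1+V_T)$ |
| SPBO | any | $0$ | $O(w(1+V_T))$ |
| WLBO | any | $0$ | $O(T/w^2)$ |
| WLBO | any | $B\ge1$ | $O((1+V_T)/w+T/(Bw^2))$ |
| Minimax rate for $V\ge1$ | any | $B$ | $\Theta(\min\{wV,\ V/w+T/((B+1)w^2),\ T/w^2\})$ |

We quote the OBBO bound only for comparison. The first step of its proof bounds $F_{t-i}(\lambda_{t+1-i})-F_{t-i}(\lambda_{t-i})$ using the displacement $\lambda_{t+1}-\lambda_t$, which we could not justify for $i\ge1$. None of our results depends on it, and Theorem 5.2 shows that a stronger bound is attainable under the same assumptions.
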